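# POLYLOGARITHMIC PIVOT BOUNDS FOR ALMOST EVERY OBJECTIVE IN LINEAR SEMI-INFINITE PROGRAMS WITH A STRONG SLATER POINT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Strong uniqueness is studied in linear semi-infinite programming partly because it makes numerical methods efficient. This paper examines its role for the dual simplex (single exchange) method in $\mathbb{R}^n$, which stores only $n$ constraints, brings in an approximately most violated one, and uses the lexicographic ratio test. The system is assumed to have bounded coefficients and a strong Slater point, as does every system with a full dimensional feasible set once its rows are normalized. For almost every objective with a non-empty bounded optimal set, the optimal value is reached within $\varepsilon$ in $O(\log^q(1/\varepsilon))$ pivots, for every $q>n(n+1)/2$. No smoothness, Haar condition or strong uniqueness is required. Exceptional objectives can need order $1/\varepsilon$ pivots. If the solution is strongly unique, the bound is $O(\log^{n-\nu+1}(1/\varepsilon))$, where $\nu$ is the least number of implicit active constraints generating the objective, and this exponent is best possible for all $n$ and $\nu$. Thus geometric convergence follows from the Extended Nürnberger condition, but not from strong uniqueness. The constants depend on the problem.

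## 1. INTRODUCTION

Let $T$ be an arbitrary index set, and consider the consistent linear semi-infinite programming (LSIP) problem in $\mathbb{R}^n$

$$(1.1)\qquad P:\ \text{Inf } c'x\ \text{ s.t. }\ \ell_t(x):=a_t'x-b_t\ge 0,\ t\in T.$$

Its constraint system, feasible set, optimal set and optimal value are $\sigma$, $F$, $F^*$ and $v$. We write $D=\{(a_t,b_t):t\in T\}$ and $f(x)=\sup_{t}(-\ell_t(x))$. The system is *strong Slater* (SS) if there are $\widehat x$ and $\theta>0$ with $\ell_t(\widehat x)\ge\theta$ for all $t$. A solution $\overline x$ is *strongly unique* if $c'x-v\ge\alpha\|x-\overline x\|$ on $F$ for some $\alpha>0$.

Let $\mathcal C$ be the set of those $c\neq0_n$ for which $F^*$ is non-empty and bounded, that is, which are positive on every non-zero recession direction of $F$. This set is open, and the concave function $c\mapsto v$ is continuous on it.

We recall the dual simplex method, known in Chebyshev approximation as the single exchange algorithm of Remez ([5], [14], [15]). A *basis* is a set $B$ of $n$ indices such that the vectors $a_t$, $t\in B$, are linearly independent and generate a cone containing $c$. Its *vertex* $x_B$ solves $\ell_t(x)=0$, $t\in B$. Any vector $u=\sum_{t\in B}\lambda_ta_t$ satisfies

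$$(1.2)\qquad u'x-u'x_B=\sum_{t\in B}\lambda_t\ell_t(x),\quad x\in\mathbb{R}^n .$$

We call the $\lambda_t$ the *multipliers* of $u$. Taking $u=c$ shows that the *gap* $v-c'x_B$ is non-negative.

Fix $\beta\in\,]0,1]$. If the vertex $x^k$ of the current basis $B_k$ is infeasible, an index $t$ with

$$(1.3)\qquad -\ell_t(x^k)\ge\beta f(x^k)$$

enters the basis; $\beta=1$ is Dantzig's rule. The leaving index is given by the lexicographic rule [7]. One fixes linearly independent $c_1,\dots,c_n$ such that $c+\sum_i\eta^ic_i$ has positive multipliers in $B_0$ for all small $\eta>0$. Exactly one choice of the leaving index preserves this property.

A finite or infinite sequence of bases obtained in this way is a *run*. For each finite part of a run there is thus one vector $\widetilde c$ with positive multipliers in all its bases. By (1.2), applied to $B_{k+1}$ at $x^k$, the values $c'x^k$ are non-decreasing and the values $\widetilde c\,'x^k$ are strictly increasing. We denote by $N(\varepsilon)$ the supremum, over all runs, of the number of bases with gap greater than $\varepsilon$.

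The classical rate estimate for this method rests on a positive lower bound for the multiplier of the entering constraint, such as the Haar condition provides ([5], [15]). Without such a bound it is customary to change the method or the problem. One keeps all previous constraints ([6], [17]), assumes a strictly convex objective ([24]), or modifies the exchange step ([4], [20]). The linear rate in [10] concerns smooth non-degenerate problems and a method that drops no constraints. The probabilistic analyses of the finite simplex method in [2] and [22] randomize the constraints, and their bounds depend on the number of constraints.

Numerical efficiency is also one of the reasons given by Goberna, Lancho, Todorov and Vera de Serio [11] for studying strong uniqueness. They work with the set of *implicit active constraints* introduced in [13],

$$A(\overline x)=\{a\in\mathbb{R}^n:(a,a'\overline x)\in\operatorname{cl}D\}.$$

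They call $\sigma$ *locally upper bounded* (LUB) at $\overline x$ if the vectors $a_t$ whose hyperplanes $\ell_t=0$ meet some fixed ball around $\overline x$ form a bounded set. Under SS and LUB, they prove that a feasible $\overline x$ is optimal if and only if $c\in\operatorname{cone}A(\overline x)$ ([11, Theorem 1]). In that case we define the *index*

$$\nu=\min\{|Y|:\ Y\subset A(\overline x),\ c\in\operatorname{cone}Y\}\in\{1,\dots,n\}.$$

Their Extended Nürnberger condition, modeled on [19], amounts to $\nu=n$. It characterizes the strong uniqueness that survives perturbations of the data ([11, Theorem 3]). Strong uniqueness is generic among solvable problems with bounded gradients when all the data are perturbed ([12]). For a fixed system, however, it can fail for every objective, as it does when $F$ is a ball.

The purpose of this paper is to bound $N(\varepsilon)$ for a fixed, arbitrary system. **From now on, $D$ is bounded and $\sigma$ is SS.** Our main result, Theorem 1, states that $N(\varepsilon)$ is bounded by a power of $\log(1/\varepsilon)$ for almost every $c\in\mathcal C$. Example 1 shows that this is false for some $c\in\mathcal C$. Theorems 2 and 3 show that, under strong uniqueness, the worst-case exponent is exactly $n-\nu+1$. For semialgebraic $D$, the exponent $n$ is valid for almost every $c\in\mathcal C$, and it is optimal for small $\beta$ (Corollary 1 and Example 2). We know of no published polylogarithmic bound for the unmodified method without a hypothesis of Haar type.

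The standing assumptions cover unbounded coefficients whenever $\dim F=n$, in particular when the system is SS and LUB at some feasible point ([11, Proposition 5]). Indeed, if $F$ contains a ball of radius $\varrho$ around $\widehat x$, then $\ell_t(\widehat x)\ge\varrho\|a_t\|$, and so

$$\|(a_t,b_t)\|\le\big(1+(1+\|\widehat x\|)/\varrho\big)\,\ell_t(\widehat x).$$

Deleting null rows and dividing the others by $\|(a_t,b_t)\|$ therefore gives a bounded SS system. This changes the pricing rule (1.3), but not the bases or their vertices.

Concerning notation, $f_+=\max\{f,0\}$, $\operatorname{vol}$ is Lebesgue measure, and $\operatorname{osc}_QL=\sup_QL-\inf_QL$. Constants may depend on $n$, $\beta$ and $P$, but not on $\varepsilon$ or on the run. We use John's theorem [16]: for every convex body $Q\subset\mathbb{R}^n$ there are a point $z$ and an ellipsoid $E$ centered at $0_n$ with $z+E\subset Q\subset z+nE$. For symmetric $Q$ the factor $n$ can be replaced by $\sqrt n$.

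Section 2 introduces a version of the LUB condition for each scale. Section 3 bounds the number of pivots in terms of it, and Section 4 estimates it for most objectives. Section 5 contains the theorems and the examples.

## 2. THE LUB MODULUS

Fix $c\in\mathcal C$ and $\overline x\in F^*$, and put

$$g(x)=\max\{f(x),\,c'x-v\},\qquad K_\gamma=\{x:g(x)\le\gamma\}.$$

The function $g$ is finite, convex and non-negative, and it vanishes exactly on $F^*$. Hence each $K_\gamma$ is compact ([21, Corollary 8.7.1]). At an infeasible vertex we have $g=f$.

We replace the ball in the LUB condition by $K_\gamma$. Let

$$T_\gamma=\{t\in T:\ \ell_t(y)\le0\text{ for some }y\in K_\gamma\},\quad 0<\gamma<1,$$

and let $T_1=T$. The *LUB modulus* of $P$ is

$$\mu(\gamma)=\max\Big\{1,\ \gamma^{-1}\sup\{\ell_t(x):t\in T_\gamma,\ x\in K_\gamma\}\Big\},\quad 0<\gamma\le1 .$$

It measures the gradients of the nearly active constraints after $K_\gamma$ has been blown up to unit size and the constraints have been divided by $\gamma$. Its boundedness is akin to the engulfing property of sections of convex functions (cf. [3]). Clearly $\mu(\gamma)\le\mu(1)/\gamma<\infty$.

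**Lemma 1.** *(i) If $M\ge\max\{1,(c'\widehat x-v)/\theta\}$, then $c'x+Mf_+(x)\ge v$ for all $x$.*

*(ii) If $t\in T_\gamma$, then $|\ell_t(x)|\le\mu(\gamma)\max\{\gamma,g(x)\}$ for all $x$. Moreover, $\|x-\overline x\|/\max\{\gamma,g(x)\}$ is bounded on $\mathbb{R}^n$.*

Proof: (i) The point $z=(\theta x+f_+(x)\widehat x)/(\theta+f_+(x))$ is feasible, so

$$(2.1)\qquad 0\le(\theta+f_+(x))(c'z-v)=\theta(c'x-v)+f_+(x)(c'\widehat x-v).$$

(ii) Let $s=\gamma/\max\{\gamma,g(x)\}$. By convexity, $y=\overline x+s(x-\overline x)$ lies in $K_\gamma$, which proves the second assertion. Since $\ell_t(\overline x)\ge0$, we get $s\ell_t(x)\le\ell_t(y)\le\gamma\mu(\gamma)$. Finally, $-\ell_t\le g$. $\square$

**Proposition 1.** *The modulus $\mu$ is bounded in each of the following cases:*

*(i) $\overline x$ is strongly unique;*

*(ii) near $\overline x$, the function $g$ lies between two positive multiples of $\operatorname{dist}(x-\overline x,U)+\|x-\overline x\|^2$, for some linear subspace $U$.*

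Proof: Only small $\gamma$ matter. Let $x,y\in K_\gamma$ and $\ell_t(y)\le0$.

(i) With $z$ as above, (2.1) gives $\alpha(\theta+f_+(x))\|z-\overline x\|\le\theta(1+M)\gamma$. Since

$$\theta(x-\overline x)=(\theta+f_+(x))(z-\overline x)-f_+(x)(\widehat x-\overline x),$$

the diameter of $K_\gamma$ is $O(\gamma)$. Hence $\ell_t(x)\le a_t'(x-y)=O(\gamma)$.

(ii) Here $K_\gamma$ shrinks to $\overline x$, and $g(2y-x)=O(\gamma)$. Hence $\ell_t(x)=2\ell_t(y)-\ell_t(2y-x)\le g(2y-x)=O(\gamma)$. $\square$

## 3. RENEWAL OF THE BASIS

A single pivot may make almost no progress. We shall see that a complete renewal of the basis does make progress. As long as some constraint stays in the basis, the method works in a space of lower dimension, which permits an induction. Recursions on the number of fixed constraints are familiar in finite linear programming (e.g. [23]).

Let $\gamma_j=2^{-j}$, fix an integer $J\ge0$, and put

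$$S_J=\sum_{j=0}^J\mu(\gamma_j),\qquad m_J=\max_{0\le j\le J}\mu(\gamma_j).$$

In this section $B_0,\dots,B_N$ are consecutive bases of a run, with $f(x^k)>\gamma_J/2$ for all $k<N$. The vector $\widetilde c$ has positive multipliers in all of them.

Let $0\le p<q\le N$. Call an index of $B_q$ *new* if it is missing from one of $B_p,\dots,B_{q-1}$. List the new indices as $s_1,\dots,s_r$, in the order of their last entries before $B_q$. Let $y_1,\dots,y_r$ be the vertices at which they were selected for these entries, and let $e_i=f(y_i)=g(y_i)$. The other constraints of $B_q$ are active at every $y_i$, while

$$(3.1)\qquad \ell_{s_i}(y_i)\le-\beta e_i,\qquad \ell_{s_i}(y_j)=0\ \text{ for } j>i.$$

Let $\widehat e_i$ be the smallest of $\gamma_0,\dots,\gamma_J$ that is at least $\min\{e_i,1\}$, and let $\rho_i=\min_{j\ge i}\widehat e_j$. Then

$$(3.2)\qquad \rho_1\le\dots\le\rho_r,\qquad \rho_i\le2e_i,\qquad s_i\in T_{\rho_i}.$$

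The last assertion is trivial if $\rho_i=1$. Otherwise $y_j\in K_{\rho_i}$ for some $j\ge i$, and $\ell_{s_i}(y_j)\le0$ by (3.1).

**Lemma 2.** *Let $u$ be $c$ or $\widetilde c$, let $\lambda_i$ be its multiplier for $s_i$ in $B_q$, and let $\Delta_i=u'(x^q-y_i)$. Put $H=(3/\beta)^r\mu(\rho_1)m_J^{r-1}$. Then, for some $l\in\{1,\dots,r\}$,*

$$\sum_{i=1}^r\lambda_i\rho_i\mu(\rho_i)\le H\,\frac{\rho_1\Delta_l}{\max\{\rho_1,e_l\}} .$$

Proof: Note that $\Delta_1\ge\dots\ge\Delta_r\ge0$. Evaluate (1.2) for $B_q$ at $y_i$. By (3.1), (3.2) and Lemma 1(ii),

$$\beta\lambda_ie_i\le\Delta_i+\sum_{j>i}\lambda_j\mu(\rho_j)\max\{\rho_j,e_i\}.$$

Multiply by $\rho_i/e_i$. By (3.2), $(\rho_i/e_i)\max\{\rho_j,e_i\}\le2\rho_j$ for $j>i$. Setting

$$\Delta=\max_i\frac{\Delta_i\rho_i}{e_i},\qquad U_i=\Delta+2\sum_{j\ge i}\lambda_j\rho_j\mu(\rho_j),$$

we obtain $\beta\lambda_i\rho_i\le U_{i+1}$. Consequently

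$$U_i\le(1+2\mu(\rho_i)/\beta)\,U_{i+1}\le(3\mu(\rho_i)/\beta)\,U_{i+1}.$$

As $U_{r+1}=\Delta$, the sum in the statement is at most $H\Delta/2$.

Let $i$ attain the maximum defining $\Delta$. If $\rho_i=\rho_1$, take $l=i$ and use $\max\{\rho_1,e_i\}\le2e_i$. Otherwise $\rho_1=\widehat e_l<1$ for some $l<i$. Then $e_l\le\rho_1$ and $\Delta/2\le\Delta_i\le\Delta_l$. $\square$

**Proposition 2.** *For $0\le r\le n$, let $N_r$ be the largest difference $q-p$, with $0\le p\le q\le N$, such that $B_p\cap\dots\cap B_q$ has at least $n-r$ elements. Then*

$$N_r+1\le\prod_{d=1}^r6\,(3/\beta)^d\,S_J\,m_J^{d-1}.$$

*In particular, $N+1\le6^n(3S_J/\beta)^{n(n+1)/2}$.*

Proof: Every pivot changes the basis, so $N_0=0$. Let $r\ge1$; we may suppose $N_r>N_{r-1}$. Take an interval of $N_r$ pivots during which a set $I$ of $n-r$ indices stays in the basis. Its vertices lie in the affine space

$$V=\{x:\ell_t(x)=0,\ t\in I\}.$$

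Cut the interval into $W$ consecutive windows of $N_{r-1}+1$ pivots each, and a shorter remainder. Then

$$(3.3)\qquad N_r+1\le(W+1)(N_{r-1}+1).$$

In each window $[p,q]$, the new indices are exactly the $r$ elements of $B_q\setminus I$. Call the corresponding number $\rho_1$ the *type* of the window.

Let $\varphi_k$ be the restriction of $x\mapsto\widetilde c\,'(x-x^k)$ to $V$. These functions are non-constant and differ by constants, and $\widetilde c\,'x^k$ increases with $k$. So they span a plane $X$, in which they lie, in their natural order, on a line missing the origin.

Fix $\gamma\in\{\gamma_0,\dots,\gamma_J\}$. By Lemma 1(ii),

$$\|\varphi\|_\gamma=\sup_{x\in V}\frac{|\varphi(x)|}{\max\{\gamma,g(x)\}}$$

is a norm on the affine functions on $V$. Consider a window of type $\gamma$ and take $u=\widetilde c$. On $V$ we have $\varphi_q=\sum_i\lambda_i\ell_{s_i}$. Since $\rho_i\ge\gamma$, Lemma 1(ii) gives $\|\ell_{s_i}\|_\gamma\le\mu(\rho_i)\rho_i/\gamma$. Lemma 2 now yields

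$$\|\varphi_q\|_\gamma\le H_\gamma\frac{|\varphi_q(y_l)|}{\max\{\gamma,g(y_l)\}},\qquad H_\gamma=(3/\beta)^r\mu(\gamma)m_J^{r-1}.$$

Write $y_l=x^k$, where $p\le k<q$. As $\varphi_k(y_l)=0$, it follows that

$$\|\varphi_q-\tau\varphi_k\|_\gamma\ge\|\varphi_q\|_\gamma/H_\gamma\quad\text{for all }\tau\in\mathbb{R}.$$

By John's theorem, $X$ has a Euclidean norm, depending on $\gamma$ but not on the window, with $|\cdot|\le\|\cdot\|_\gamma\le\sqrt2\,|\cdot|$. For this norm, the sine of the angle between $\varphi_k$ and $\varphi_q$ is at least $1/(\sqrt2H_\gamma)$. The angle between $\varphi_p$ and $\varphi_q$ is therefore at least this number. The angles of all the windows add up to less than $\pi$, so at most $\sqrt2\pi H_\gamma$ windows have type $\gamma$.

Summing over $\gamma$ gives $W\le5(3/\beta)^rS_Jm_J^{r-1}$, and (3.3) completes the induction. The last assertion follows from $N_n=N$ and $m_J\le S_J$. $\square$

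The bases with gap greater than $\varepsilon$ form an initial part of the run, and their vertices satisfy $f>\varepsilon/M$ by Lemma 1(i). Therefore

$$(3.4)\qquad N(\varepsilon)\le6^n(3S_J/\beta)^{n(n+1)/2}\quad\text{whenever }\gamma_J\le2\varepsilon/M .$$

In particular $N(\varepsilon)$ is finite. The trivial estimate $\mu(\gamma)\le\mu(1)/\gamma$ gives only a power of $1/\varepsilon$ here. We show next that $\mu$ is much smaller for most objectives.

## 4. A COVERING OF THE SET OF OBJECTIVES

We now let $c$ vary in a closed ball $\Omega\subset\mathcal C$, and write $\mu(\gamma,c)$ and $v(c)$. Fix $M$ such that Lemma 1(i) holds for all $c\in\Omega$. Define

$$\psi(u)=\inf_x\,(u'x+Mf_+(x)),\qquad G_x(u)=u'x+Mf_+(x)-\psi(u).$$

Lemma 1(i) and the definition of $f$ give

$$(4.1)\qquad \psi(c)\ge v(c)\ \ (c\in\Omega),\qquad\psi(0_n)\ge0,\qquad\psi(Ma_t)\ge Mb_t\ \ (t\in T).$$

Since $Mf_+$ is Lipschitz, $\psi=-\infty$ outside some ball $\Omega_0$.

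Each $G_x$ is convex, lower semicontinuous, non-negative and finite on $\Omega$. It vanishes at any $u_x$ such that $-u_x$ is a subgradient of $Mf_+$ at $x$. Hence, for $h>0$, the set $Q_x(h)=\{u:G_x(u)\le h\}$ is a convex body contained in $\Omega_0$, and

$$(4.2)\qquad Q_x(\Lambda h)-u_x\subset\Lambda\,(Q_x(h)-u_x),\quad\Lambda\ge1 .$$

Moreover $G_x=G_y+L_{x,y}$, where

$$L_{x,y}(u)=u'(x-y)+Mf_+(x)-Mf_+(y)$$

is affine.

We shall use the following observation. Let $z+E\subset Q\subset z+nE$, let $w+\delta E\subset Q$, and let $L$ be affine. The linear part of $L$ is bounded on $\delta E$ by $L(w)-\inf_QL$, so

$$(4.3)\qquad \operatorname{osc}_QL\le\frac{2n}{\delta}\Big(L(w)-\inf_QL\Big).$$

The next lemma adapts the idea of the economic cap covering ([9], [1]).

**Lemma 3.** *Let $\Lambda=10n$ and $h>0$. There is a countable family of convex bodies $Q_i$ such that $\sum_i\operatorname{vol}Q_i\le(2n\Lambda)^n\operatorname{vol}\Omega_0$ and, for each $y\in\mathbb{R}^n$, some $i$ satisfies*

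$$Q_y(h)\subset Q_i\subset Q_y(\Lambda^2h).$$

Proof: Let $z_y+E_y$ be an ellipsoid given by John's theorem for $Q_y(h)$, and call $z_y+\frac12E_y$ the *core* of $y$. Choose a maximal family of points $y_i$ with pairwise disjoint cores. It is countable, because cores have interior points. Put $Q_i=Q_{y_i}(\Lambda h)$. By (4.2), the volume of $Q_i$ is at most $(2n\Lambda)^n$ times that of the core of $y_i$. This proves the volume bound.

Given $y$, its core meets the core of some $y_i$ at a point $w$. Let $L=L_{y_i,y}$. Then $|L(w)|\le h$, $L\ge-h$ on $Q_y(h)$, and $L\le h$ on $Q_{y_i}(h)$. By (4.3) with $\delta=1/2$, the oscillation of $L$ on each of these two bodies is at most $8nh$. On $Q_y(h)$ we thus have

$$G_{y_i}=G_y+L\le(2+8n)h\le\Lambda h .$$

By (4.2), $\operatorname{osc}_{Q_i}L\le8n\Lambda h$. So, on $Q_i$,

$$G_y=G_{y_i}-L\le(\Lambda+1+8n\Lambda)h\le\Lambda^2h.\qquad\square$$

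**Proposition 3.** *There is a constant $C$ such that, for all $0<\gamma<1$ and $s\ge1$, the set $\{c\in\Omega:\mu(\gamma,c)>s\}$ is contained in a Borel set of measure at most $C/s$.*

Proof: Apply Lemma 3 with $h=2M\gamma$, and let $z_i+E_i$ be an ellipsoid given by John's theorem for $Q_i$. For $0<\delta<1$, let

$$Z=\bigcup_i\Big[Q_i\setminus\big(z_i+(1-\delta)(Q_i-z_i)\big)\Big].$$

Then $\operatorname{vol}Z\le n\delta(2n\Lambda)^n\operatorname{vol}\Omega_0$.

Let $c\in\Omega\setminus Z$. For this objective, take $x,y\in K_\gamma$ and $t$ with $\ell_t(y)\le0$. By (4.1), each of

$$G_x(c),\quad G_y(c),\quad G_y(0_n),\quad G_y(Ma_t)$$

is at most $h$. Hence the body $Q_i$ assigned to $y$ contains $c$, $0_n$ and $Ma_t$. Since $c\notin Z$, it also contains $c+\delta E_i$.

Now $L_{x,y}(c)\le h$, and $L_{x,y}\ge-G_y\ge-\Lambda^2h$ on $Q_i$. By (4.3),

$$M\ell_t(x)\le Ma_t'(x-y)=L_{x,y}(Ma_t)-L_{x,y}(0_n)\le2n(\Lambda^2+1)h/\delta .$$

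Thus $\mu(\gamma,c)\le s_0/\delta$, where $s_0=4n(\Lambda^2+1)$. For $s>s_0$ take $\delta=s_0/s$. For $s\le s_0$ use the set $\Omega$ itself. $\square$

## 5. APPLICATIONS TO THE RATE OF CONVERGENCE

**Theorem 1.** *Let $D$ be bounded and let $\sigma$ be SS. For almost every $c\in\mathcal C$, every $\beta\in\,]0,1]$ and every $q>n(n+1)/2$,*

$$N(\varepsilon)=O\big(\log^q(1/\varepsilon)\big)\quad\text{as }\varepsilon\to0 .$$

*The same bound holds for the number of pivots made before a vertex with $f(x^k)\le\varepsilon$ is reached.*

Proof: By Proposition 2 and (3.4), it suffices to show that $S_J=O(J^{1+\delta})$ for almost every $c$, for each rational $\delta>0$. Countably many balls $\Omega$ cover $\mathcal C$, so we may fix one of them.

For $j\ge1$ and $i\ge0$, Proposition 3 gives a Borel set $Z_{j,i}$ of measure at most $C2^{-i}$ containing $\{c\in\Omega:\mu(\gamma_j,c)>2^i\}$. Let $I_j$ be the least integer with $2^{I_j}\ge j^{1+\delta}$. By the Borel–Cantelli lemma, almost every $c\in\Omega$ lies outside $Z_{j,I_j}$ for all large $j$. For these $j$,

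$$\mu(\gamma_j,c)\le w_j(c):=1+\sum_{0\le i<I_j}2^i\,\mathbf 1_{Z_{j,i}}(c).$$

Since $\int_\Omega w_j=O(1+\log j)$, the series $\sum_jw_j(c)j^{-1-\delta}$ converges almost everywhere on $\Omega$. Hence so does $\sum_j\mu(\gamma_j,c)j^{-1-\delta}$, which gives $S_J=O(J^{1+\delta})$. $\square$

The word "almost" cannot be omitted, even for Dantzig's rule and in the absence of ties.

**Example 1.** ***A run that needs order $1/\varepsilon$ pivots.*** The variables are $(x_1,x_2,z)$ and the objective is $z$. Put $u_0=1-x_1-x_2$, $u_1=x_1$, $u_2=x_2$, with subscripts of $u$ read modulo 3. Let $\omega_j=1/(8j)$ and $s_k=\omega_{2k}^2/(1+2\omega_{2k})$, so that $s_k<\omega_{2k+3}$. The constraints are $u_0,u_1,u_2\ge0$ and $(1+2\omega_{2k})h_k\ge0$ for $k\ge1$, where

$$h_k=z+s_ku_k+\omega_{2k+2}u_{k+1}+\omega_{2k+3}u_{k+2}.$$

The system is bounded and SS. The set $F$ is the product of a triangle and $\mathbb{R}_+$, so $v=0$ and $F^*$ is bounded. We claim that, for $\beta=1$, the method passes through $B_2,B_2',B_3,B_3',\dots$, where

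$$B_k=\{h_{k-1},u_{k+1},u_{k+2}\},\qquad B_k'=\{h_{k-1},h_k,u_{k+2}\}.$$

The multipliers in $B_k$ are positive, because

$$z+\omega_{2k}=h_{k-1}+(\omega_{2k}-\omega_{2k+1})u_{k+1}+(\omega_{2k}-s_{k-1})u_{k+2}.$$

At its vertex, $u_k=1$ and $z=-\omega_{2k}$. The constraint given by $h_j$ is violated there by at most

$$(1+2\omega_{2j})(\omega_{2k}-s_j)=\omega_{2k}+\omega_{2k}^2-(\omega_{2k}-\omega_{2j})^2,$$

with equality for $j=k$. So $h_k$ enters.

Choose $\tau\in\,]0,1[$ with $(1-\tau)(\omega_{2k}-\omega_{2k+1})=\tau(\omega_{2k+2}-s_k)$. In $(1-\tau)h_{k-1}+\tau h_k$, the coefficients of $u_k$ and $u_{k+1}$ are equal, and that of $u_{k+2}$ is smaller. Adding a positive multiple of $u_{k+2}$ therefore gives $z$ plus a constant. The equations of $B_k'$ have a unique solution, at which $u_{k+1}>1$ and

$$d:=-u_k=\frac{\omega_{2k+1}-\omega_{2k+2}}{\omega_{2k}-s_k}\,u_{k+1}\ge4\omega_{2k+2}u_{k+1}\ge-4z .$$

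Thus $B_k'$ is a basis with positive multipliers, and it is the next one. At its vertex, the constraints given by the $h_j$ are violated by at most $2(d/4+d/16)<d$. So $u_k$ enters, and we arrive at $B_{k+1}$.

The gap at $B_k$ is $1/(16k)$. Hence $N(\varepsilon)\ge1/(16\varepsilon)-2$.

When the LUB modulus is bounded, the implicit active constraints give a smaller exponent.

**Theorem 2.** *Let $D$ be bounded, let $\sigma$ be SS, and let $c\in\mathcal C$ have index $\nu$ at $\overline x\in F^*$. If $\overline x$ is strongly unique, or more generally if $\mu$ is bounded, then*

$$N(\varepsilon)=O\big(\log^{\,n-\nu+1}(1/\varepsilon)\big).$$

Proof: We first claim that there is $\lambda_0>0$ such that, in every basis with gap at most $\lambda_0$, at least $\nu$ multipliers of $c$ are at least $\lambda_0$.

Otherwise there is a sequence of bases along which the gap and the $\nu$-th largest multiplier tend to $0$. The multipliers are bounded, by (1.2) at $\widehat x$. Passing to a subsequence, the multipliers converge to numbers $\lambda_i$, and the coefficient vectors converge to points $(d_i,\zeta_i)\in\operatorname{cl}D$. By (1.2) at $\overline x$,

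$$c=\sum_i\lambda_id_i,\qquad\sum_i\lambda_i(d_i'\overline x-\zeta_i)=0 .$$

The terms of the last sum are non-negative, so $d_i\in A(\overline x)$ whenever $\lambda_i>0$. Fewer than $\nu$ of the $\lambda_i$ are positive, which contradicts the definition of $\nu$.

By hypothesis or by Proposition 1, $m=\sup\mu$ is finite. Let $2\varepsilon\le\min\{\lambda_0,1\}$, and choose $J$ with $\gamma_J/2\le\varepsilon/M<\gamma_J$. Apply Section 3 to the part of a run in which the gap lies in $]\varepsilon,2\varepsilon]$. Proposition 2 gives

$$N_{n-\nu}+1=O\big((J+1)^{n-\nu}\big).$$

Consider a window $[p,q]$ of $N_{n-\nu}+1$ pivots in this part. Fewer than $\nu$ indices stay in the basis throughout it. So some new index has a multiplier of at least $\lambda_0$ in $B_q$. Lemma 2, with $u=c$, gives

$$\lambda_0\,\varepsilon/M\le\lambda_0\gamma_J\le(3m/\beta)^n\,(c'x^q-c'x^p).$$

Each such window thus reduces the gap by at least a fixed multiple of $\varepsilon$. Hence the gap stays in $]\varepsilon,2\varepsilon]$ for $O(\log^{n-\nu}(1/\varepsilon))$ bases. Summing over dyadic values of $\varepsilon$, and using (3.4) for the initial part of the run, we get the result. $\square$

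For $\nu=n$ this is geometric convergence, as in the classical Haar case. For $\nu<n$ the theorem also covers the problems of Proposition 1(ii), whose solutions are not strongly unique in general.

**Corollary 1.** *Let $D$ be bounded and semialgebraic, and let $\sigma$ be SS. For every $c\in\mathcal C$ outside a semialgebraic set of dimension less than $n$, the bound of Theorem 2 holds. In particular, $N(\varepsilon)=O(\log^n(1/\varepsilon))$.*

Proof: The function $\mu(\gamma,c)$ is semialgebraic. By the monotonicity theorem [8, Chapter 3], for each $c$ it has a limit in $[1,+\infty]$ as $\gamma\to0$. The set $Z$ of those $c$ for which the limit is infinite is semialgebraic. For every $s$, each $c\in Z$ satisfies $\mu(\gamma_j,c)>s$ for all large $j$. Fatou's lemma and Proposition 3 give $\operatorname{vol}(Z\cap\Omega)\le C/s$. So $Z$ is a null set, and hence $\dim Z<n$. $\square$

The next result shows that the exponent in Theorem 2 is exact. The construction is a counter in the spirit of Klee and Minty [18], whose digits record scales.

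**Theorem 3.** *Let $1\le\nu\le n$ and $p=n-\nu+1$. There is a problem in $\mathbb{R}^n$ with bounded $D$, an SS system and a strongly unique solution of index $\nu$ such that, for $\beta=1$, some $\delta>0$ and all small $\varepsilon$,*

$$N(\varepsilon)\ge\delta\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{p}.$$

*For $\beta=1/2$ there is such a problem with $N(\varepsilon)\ge\delta\log^p(1/\varepsilon)$.*

Proof: It suffices to construct problems of index 1 in $\mathbb{R}^p$. One then appends $\nu-1$ non-negative variables and adds their sum to the objective. Their sign constraints stay in the basis, and they raise the index to $\nu$.

*The problem.* For $1\le j\le p$ and $i\ge0$, define the *rank* $R=R(j,i)=10+j+p\,2^{p-j}i$. Distinct pairs have distinct ranks. Put $r_{j,i}=(R!)^{-3}$ and $w_{j,i}=1+1/R$. All $r_{j,i}$ are less than $\overline r=10^{-6}$. Let $\kappa_1=0$, let $\kappa_j=1/16$ for $j\ge2$, and set $x_{p+1}=0$. We minimize $x_1$ subject to

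$$[j,i,\tau]:\qquad w_{j,i}\Big(\tau x_j+\kappa_jx_1+r_{j,i}\big(1-(-1)^ix_{j+1}\big)\Big)\ge0 .$$

Here $\tau=\pm1$ for $j\ge2$, and $\tau=1$ for $j=1$. We call $j$ the *level* of the constraint.

The SS condition holds at $(1,0,\dots,0)$, and $0_p$ is feasible. Letting $i\to\infty$ shows that $x_1\ge0$ and $|x_j|\le x_1/16$, $j\ge2$, on $F$. It also shows that $c\in A(0_p)$. So $0_p$ is strongly unique, with index 1. In the lexicographic rule we take $c_1=(1,\dots,1)$.

Let $d_{j,\tau}(x)=-\tau x_j-\kappa_jx_1$. We shall use the following comparison.

$(\ast)$ Suppose that $|x_{j+1}|\le1$, that $d=d_{j,\tau}(x)>0$, and that $r_{j,i}\le2d/R(j,i)^3$. Then the violation of $[j,i,\tau]$ lies in $]d,2d]$ and exceeds that of every $[j,i',\tau]$ with $i'>i$.

Indeed, this violation is at least $(1+1/R)(1-4/R^3)d$, which exceeds $(1+1/(R+1))d$. In computing multipliers below we omit the positive factors $w_{j,i}$.

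*Regular bases.* To a *state* $(i_1,\dots,i_p)$ we attach the signs $\tau_1=1$, $\tau_{j+1}=(-1)^{i_j}$ and the constraints $[j,i_j,\tau_j]$, $1\le j\le p$. Write $r_j=r_{j,i_j}$. The matrix of these constraints is strictly diagonally dominant. The multipliers of $c$ satisfy

$$\lambda_{j+1}=r_j\lambda_j,\qquad\lambda_1+\sum_j\kappa_j\lambda_j=1,$$

so they are positive, and we have a basis.

At its vertex, $\|x\|_\infty\le2\overline r$ and $d_j:=d_{j,\tau_j}(x)\in[r_j/2,2r_j]$. The constraints $[j,i,\tau_j]$ with $i\le i_j$ are satisfied. Those with the opposite sign are violated by less than $d_1/4$, because $d_{j,-\tau_j}=-d_j+d_1/8$. Moreover, $(\ast)$ applies to $[j,i_j+1,\tau_j]$.

The numbers $r_1,\dots,r_p$ differ by factors of at least 16. So the entering constraint is $[j,i_j+1,\tau_j]$ for the level $j$ of least rank, that is, for the smallest $j$ minimizing $2^{p-j}i_j$. If $j=p$, the pivot simply increases $i_p$ by one.

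*Carrying.* Suppose that the selected level is $j<p$ and that $i_{j+1},\dots,i_p$ are even. We show that two pivots lead to the state

$$(5.1)\qquad(i_1,\dots,i_{j-1},\,i_j+1,\,0,\,i_{j+2},\dots,i_p).$$

Write $r^+=r_{j,i_j+1}$, and replace the constraint of level $j+1$ by the entering one. The two gradients of level $j$ differ by a non-zero multiple of the $(j+1)$-th unit vector. So the new gradients are linearly independent.

Consider the multipliers of $c+\eta c_1$. Those of the levels above $j+1$, if there are any, satisfy $\lambda_{j+2}=\eta$ and $\lambda_{l+1}=\eta+r_l\lambda_l$, by the parity assumption. They are positive for $\eta>0$. The other multipliers are positive already for $\eta=0$. Indeed, their totals for each level satisfy the equations displayed above, truncated at level $j$, and the two multipliers of level $j$ satisfy $r_j\lambda_j=r^+\lambda_j^+$. Hence this is the basis chosen by the lexicographic rule.

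At its vertex,

$$\tau_{j+1}x_{j+1}=\frac{r_j-r^+}{r_j+r^+}\in[1/2,1],$$

all other coordinates are at most $4\overline r$ in absolute value, and $x_1\le0$. Thus $d_{j+1,-\tau_{j+1}}\ge1/2$, while every other $d_{l,\tau}$ is at most $8\overline r$. By $(\ast)$, the constraint $[j+1,0,-\tau_{j+1}]$ enters. Exchanging it for $[j,i_j,\tau_j]$ gives the regular basis of the state (5.1).

*Counting.* Call a state *admissible* if all $i_j\ge1$ and $i_{j+1}\le2i_j$ for $j<p$. In such a state the selected level is the smallest $j$ with $i_{l+1}=2i_l$ for all $j\le l<p$. In particular, the parity assumption holds.

If $j<p$, the only zero entry of (5.1) is at level $j+1$, so this level is selected next, and so on. In every case the method arrives at

$$(i_1,\dots,i_{j-1},\,i_j+1,\,1,\dots,1),$$

which is the next admissible state in lexicographic order. Starting from $(1,\dots,1)$, the run therefore visits all admissible states.

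At least $I^p/p!$ of them have $i_1\le I$, since non-increasing tuples of positive integers are admissible. At each of these, the gap is

$$d_1\ge r_{1,I}/2\ge\exp(-CI\log I),\quad I\ge2 .$$

This proves the first assertion.

For the second, take $w_{j,i}=1$ and $r_{j,i}=16^{-R(j,i)}$, and use the same sequence of bases. The computations of the multipliers and vertices are unchanged. At each vertex, the entering constraint is violated by at least

$$\tfrac34\max_{l,\tau}d_{l,\tau}(x)\ge\tfrac34f(x),$$

so (1.3) holds. Now $r_{1,I}/2\ge\exp(-CI)$, and the assertion follows. $\square$

For $\nu<n$, infinitely many vertices of these runs have norm at least $1/2$. So strong uniqueness alone guarantees neither geometric convergence of the values nor convergence of the whole sequence of vertices.

Our last example shows that the exponent $n$ in Corollary 1 is optimal when $\beta$ is small. The infimum of the exponents $q$ for which Theorem 1 holds therefore lies between $n$ and $n(n+1)/2$. We have not determined it.

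**Example 2.** ***An open set of objectives that need order $\log^n(1/\varepsilon)$ pivots.*** Let

$$F_0=\{x:\ 0\le x_1\le1/2,\ \ |x_j|\le x_1/32\ \ (j\ge2)\}.$$

Let $\sigma_0$ consist of all inequalities $a'x\ge b$ that are valid on $F_0$ and satisfy $1/2\le\|(a,b)\|\le4$. This system is bounded, semialgebraic and SS. Its supremum function satisfies $f_0(x)\le4\|x\|$, because $0_n\in F_0$.

Let $\ell_t$, $f$ and $x^k$ refer to the second problem of Theorem 3, with $p=n$, and to the run constructed there. The feasible set of that problem contains $\{x:0\le x_1\le1,\ |x_j|\le x_1/16\ (j\ge2)\}$. So, for every matrix $U$ close to the identity, all the inequalities $\ell_t(Ux)\ge0$ belong to $\sigma_0$. For the objective $x\mapsto(Ux)_1$, they give a sequence of bases with vertices $U^{-1}x^k$ and the same gaps as before.

Since $x^k_1\le0$, we have $f(x^k)\ge\|x^k\|_\infty$. If $\|U^{-1}\|\le2$, each entering constraint is therefore violated by at least

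$$\tfrac12\|x^k\|_\infty\ge\frac{f_0(U^{-1}x^k)}{16\sqrt n}.$$

Hence, for $\beta=1/(16\sqrt n)$, the system $\sigma_0$ has $N(\varepsilon)\ge\delta\log^n(1/\varepsilon)$ for all small $\varepsilon$ and all $c$ near $(1,0,\dots,0)$.
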